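\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\var}[1]{\operatorname{var}\{#1\}}
\newcommand{\T}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\SUN}{\mathrm{SUN}}
\newcommand{\QED}{\hfill\textsc{qed}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf A short derivation of the moments of the\\
unified skew-normal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first four moments of the unified skew-normal distribution, and its Mardia
measures of skewness and kurtosis, were obtained by Arellano-Valle and Azzalini
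through long expansions of Kronecker products and quadratic forms. We read all
these expressions off a single binomial identity. The accompanying inequality
between the scale matrix and the variance matrix needs a rank condition to be
strict, and its original proof is not valid. We prove the exact statement by an
elementary argument, based on integration by parts over a box.
\end{abstract}

\section{The unified skew-normal family}
\subsection{Background, earlier work and aim}\label{s:intro}

Many flexible multivariate distributions arise when a normal vector is observed
only if some hidden normal variables exceed given thresholds. Arellano-Valle and
Azzalini (2006) brought several constructions of this kind together in the
unified skew-normal (SUN) family. It includes, for instance, the posterior
distributions of probit regression with a normal prior (Durante, 2019).

For various subfamilies, skewness and kurtosis have been computed from
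cumulants; see Azzalini and Capitanio (1999), Azzalini et al.\ (2016) and
Jammalamadaka et al.\ (2021). The general case is the main result of
Arellano-Valle and Azzalini (2020), henceforth AA. Their Proposition~1 gives the
first four moments and a variance inequality, and their Proposition~2 gives the
measures of Mardia (1970). The derivation rests on a sixteen-term Kronecker
expansion, rearranged with commutation matrices, and on two further expansions
for the Mardia measures. Wang et al.\ (2023) use the same Kronecker expansion for
the unified skew-$t$ family.

Our aim is a short and self-contained proof of both propositions. In
Section~\ref{s:moments}, one identity yields the raw moments, the central
moments and the Mardia measures, with no manipulation of commutation matrices.
The device of computing moments entry by entry is classical (Isserlis, 1918;
McCullagh, 1987), and Javed (2026) applies it to normal variance-mean mixtures.

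The only step which is not algebraic is that truncation to an orthant strictly
reduces the variance matrix of a normal vector. The argument of AA for this step
fails. The weak inequality is known for any convex set, from Pr\'ekopa (1973),
Brascamp and Lieb (1976) or Kanter and Proppe (1977); the last paper also has
the strict one for compact convex sets. Appendix~\ref{a:var} proves what is
needed by calculus alone, without these theorems.

Two statements of AA are false as printed and appear here in corrected form.
The strict inequality $\Omega>\Sigma$ requires $\rank\Delta=d$, and one factor
in the fourth central moment belongs on the other side of a product.
Counterexamples are in Appendix~\ref{a:corr}. Our numbering and comments refer
to the preprint of November 2020. We have not examined later versions and claim
no priority for these corrections.

\subsection{Basic facts about the SUN family}

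Inequalities between vectors are component-wise. For symmetric matrices, $A>B$
and $A\ge B$ mean that $A-B$ is positive definite and positive semidefinite,
respectively. Let
\[
 \begin{pmatrix}X_0\\X_1\end{pmatrix}\sim
 \N_{d+m}\left(0,\begin{pmatrix}\bar\Omega&\Delta\\
 \Delta\T&\Gamma\end{pmatrix}\right),
\]
where the variance matrix is a non-singular correlation matrix. Take
$\xi\in\mathbb{R}^d$, $\tau\in\mathbb{R}^m$ and a diagonal matrix $\omega>0$,
and put $\Omega=\omega\bar\Omega\omega$. Then
$Y\sim\SUN_{d,m}(\xi,\Omega,\Delta,\tau,\Gamma)$ means that $Y$ is distributed
as $\xi+\omega X_0$ given $X_1+\tau>0$. Set
\[
 \Lambda=\omega\Delta\Gamma\inv,\qquad \Psi=\Omega-\Lambda\Gamma\Lambda\T .
\]
The residual $G=\omega X_0-\Lambda X_1$ has variance $\Psi>0$. It is
uncorrelated with $X_1$, hence independent of it and unaffected by the
conditioning. This gives the additive representation of Arellano-Valle and
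Azzalini (2006),
\begin{equation}\label{e:add}
 Y\stackrel{d}{=}\xi+X,\qquad X=\Lambda U+G,
\end{equation}
where $U\stackrel{d}{=}(X_1\mid X_1+\tau>0)$ and $G\sim\N_d(0,\Psi)$ are
independent. As in AA, results are expressed through the moments of $U$, which
are all finite; for their numerical evaluation, see Kan and Robotti (2017). We
write $u=\E{U}$, $U_0=U-u$ and $\Sigma_U=\var{U}$.

\section{Moments and Mardia's measures}\label{s:moments}
\subsection{A binomial identity}

For a random $p$-vector $L$, let $\mu_n(L)$ be the symmetric array with entries
$\E{L_{i_1}\cdots L_{i_n}}$, and let $\mu_0(L)=1$. An array of order three or
four is displayed as a matrix with rows indexed by $(i,j)$ and columns by $k$ or
$(k,l)$. Thus, as in AA,
\[
 \mu_2(L)=\E{LL\T},\quad \mu_3(L)=\E{(L\otimes L)L\T},\quad
 \mu_4(L)=\E{(L\otimes L)(L\otimes L)\T}.
\]

For symmetric arrays $A$ and $B$ of orders $r$ and $n-r$, define $A\circ B$ by
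sharing $n$ indices between them in all possible ways:
\[
 (A\circ B)_{i_1\dots i_n}=\sum_{I\subseteq\{1,\dots,n\},\ |I|=r}
 A_{(i_t:\,t\in I)}\,B_{(i_t:\,t\notin I)} .
\]
This product is bilinear and commutative. If $L$ and $L'$ are independent with
finite moments, multiplying out $\prod_t(L_{i_t}+L'_{i_t})$ and taking
expectations gives
\begin{equation}\label{e:binom}
 \mu_n(L+L')=\sum_{r=0}^n\mu_r(L)\circ\mu_{n-r}(L').
\end{equation}

Three cases have to be put in matrix form. For a vector $a$, symmetric matrices
$A,B$ and a symmetric array $T$ of order three, the definition reads
\begin{align*}
 (a\circ B)_{ij,k}&=(a_iB_{jk}+a_jB_{ik})+B_{ij}a_k,\\
 (A\circ B)_{ij,kl}&=(A_{ik}B_{jl}+A_{jk}B_{il})+(B_{ik}A_{jl}+B_{jk}A_{il})
                     +A_{ij}B_{kl}+B_{ij}A_{kl},\\
 (a\circ T)_{ij,kl}&=(a_iT_{jkl}+a_jT_{ikl})+(T_{ijl}a_k+T_{ijk}a_l).
\end{align*}
Let $N_p=I_{p^2}+K_p$, where the commutation matrix $K_p$ is the permutation
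matrix exchanging $(i,j)$ and $(j,i)$. Since $(A\otimes B)_{ij,kl}=A_{ik}B_{jl}$,
these three lines say, term by term,
\begin{align}
 a\circ B&=N_p(a\otimes B)+\vc(B)\,a\T,\label{e:12}\\
 A\circ B&=N_p(A\otimes B)+N_p(B\otimes A)+\vc(A)\vc(B)\T+\vc(B)\vc(A)\T,
   \label{e:22}\\
 a\circ T&=N_p(a\otimes I_p)T\T+T(a\T\otimes I_p)N_p.\label{e:13}
\end{align}

\subsection{Moments up to the fourth order}

\begin{proposition}[SUN moments]\label{p:mom}
Let $X\sim\SUN_{d,m}(0,\Omega,\Delta,\tau,\Gamma)$ and
$R=\Lambda\mu_2(U)\Lambda\T$. Then
\begin{align*}
 \mu_1(X)&=\Lambda u,\\
 \mu_2(X)&=R+\Psi,\\
 \mu_3(X)&=(\Lambda\otimes\Lambda)\mu_3(U)\Lambda\T
   +N_d(\Lambda u\otimes\Psi)+\vc(\Psi)\,u\T\Lambda\T,\\
 \mu_4(X)&=(\Lambda\otimes\Lambda)\mu_4(U)(\Lambda\otimes\Lambda)\T
   +N_d(R\otimes\Psi+\Psi\otimes R+\Psi\otimes\Psi)\\
   &\quad+\vc(R)\vc(\Psi)\T+\vc(\Psi)\vc(R)\T+\vc(\Psi)\vc(\Psi)\T .
\end{align*}
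The variance matrix is
\begin{equation}\label{e:var}
 \Sigma=\var{X}=\Omega-\Lambda(\Gamma-\Sigma_U)\Lambda\T,
\end{equation}
where $\Gamma-\Sigma_U>0$. Hence $\Omega\ge\Sigma$ and
$\rank(\Omega-\Sigma)=\rank\Delta$. In particular, $\Omega>\Sigma$ if and only
if $\rank\Delta=d$.
\end{proposition}

\noindent\emph{Proof.}
The odd moments of $G$ vanish and $\mu_2(G)=\Psi$. Also
$\mu_4(G)=\frac12\Psi\circ\Psi$, which is Isserlis's formula: both sides are
symmetric arrays with the same quartic form, $\E{(t\T G)^4}=3(t\T\Psi t)^2$.
With $L=\Lambda U$ and $L'=G$, identity \eqref{e:binom} therefore gives
\begin{equation}\label{e:short}
\begin{aligned}
 \mu_1(X)&=\Lambda u, &\qquad \mu_3(X)&=\mu_3(\Lambda U)+(\Lambda u)\circ\Psi,\\
 \mu_2(X)&=R+\Psi, &
 \mu_4(X)&=\mu_4(\Lambda U)+R\circ\Psi+\tfrac12\Psi\circ\Psi .
\end{aligned}
\end{equation}
These are the stated expressions, by \eqref{e:12}, \eqref{e:22} and
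$\Lambda U\otimes\Lambda U=(\Lambda\otimes\Lambda)(U\otimes U)$.

By independence, $\Sigma=\Lambda\Sigma_U\Lambda\T+\Psi$, which is \eqref{e:var}.
Lemma~\ref{l:var} in the appendix shows that $\Gamma-\Sigma_U>0$. So
$\Omega-\Sigma$ is positive semidefinite and has the rank of $\Lambda$, which
equals that of $\Delta$. \QED
\medskip

For a general location $\xi$, apply \eqref{e:binom} to $Y=\xi+X$ with the
constant vector $L=\xi$.

\subsection{Skewness and kurtosis}

Since $\Sigma\ge\Psi>0$, we can write $\Sigma=CC\T$ with $C$ non-singular. For
any such $C$, put
\[
 \tilde Z=C\inv(Y-\E{Y}),\quad \tilde\Lambda=C\inv\Lambda,\quad
 \tilde\Psi=C\inv\Psi(C\inv)\T,\quad
 \tilde R=\tilde\Lambda\Sigma_U\tilde\Lambda\T,
\]
and $M=\tilde\Lambda\T\tilde\Lambda=\Lambda\T\Sigma\inv\Lambda$. Mardia's
measures are defined as $\beta_{1,d}=\E{(\tilde Z\T\tilde Z')^3}$ and
$\beta_{2,d}=\E{(\tilde Z\T\tilde Z)^2}$, where $\tilde Z'$ is an independent
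copy of $\tilde Z$.

\begin{proposition}\label{p:mardia}
If $Y\sim\SUN_{d,m}(\xi,\Omega,\Delta,\tau,\Gamma)$, then
\begin{align*}
 \mu_3(\tilde Z)&=(\tilde\Lambda\otimes\tilde\Lambda)\mu_3(U_0)\tilde\Lambda\T,\\
 \mu_4(\tilde Z)&=(\tilde\Lambda\otimes\tilde\Lambda)\mu_4(U_0)
   (\tilde\Lambda\otimes\tilde\Lambda)\T
   +\tilde R\circ\tilde\Psi+\tfrac12\tilde\Psi\circ\tilde\Psi,\\
 \beta_{1,d}&=\tr\{(M\otimes M)\mu_3(U_0)M\mu_3(U_0)\T\}\\
   &=\vc\{\mu_3(U_0)\}\T(M\otimes M\otimes M)\vc\{\mu_3(U_0)\},\\
 \beta_{2,d}&=\tr\{(M\otimes M)\mu_4(U_0)\}
   +2\tr(\Sigma_UM)\tr(\Psi\Sigma\inv)+\{\tr(\Psi\Sigma\inv)\}^2\\
   &\quad+4\tr(\Sigma_U\Lambda\T\Sigma\inv\Psi\Sigma\inv\Lambda)
   +2\tr\{(\Psi\Sigma\inv)^2\},
\end{align*}
where
\begin{align*}
 \mu_3(U_0)&=\mu_3(U)-u\circ\mu_2(U)+2\,u\otimes uu\T,\\
 \mu_4(U_0)&=\mu_4(U)-u\circ\mu_3(U)+(uu\T)\circ\mu_2(U)-3\,uu\T\otimes uu\T,
\end{align*}
and the products $\circ$ have the matrix forms \eqref{e:12}--\eqref{e:13}.
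\end{proposition}

\noindent\emph{Proof.}
By \eqref{e:add}, $\tilde Z\stackrel{d}{=}\tilde\Lambda U_0+C\inv G$. The
derivation of \eqref{e:short} did not use the particular law of $U$, so it
applies to $U_0$, which has mean zero. This gives $\mu_3(\tilde Z)$ and
$\mu_4(\tilde Z)$. From the definitions,
\[
 \beta_{1,d}=\sum_{i,j,k}\bigl(\E{\tilde Z_i\tilde Z_j\tilde Z_k}\bigr)^2
   =\tr\{\mu_3(\tilde Z)\mu_3(\tilde Z)\T\},\qquad
 \beta_{2,d}=\sum_{i,j}\E{\tilde Z_i^2\tilde Z_j^2}=\tr\mu_4(\tilde Z).
\]
Substituting $\mu_3(\tilde Z)$ gives the first form of $\beta_{1,d}$. The second
is the squared length of $\vc\mu_3(\tilde Z)=
(\tilde\Lambda\otimes\tilde\Lambda\otimes\tilde\Lambda)\vc\mu_3(U_0)$. Summing
the entries $(A\circ B)_{ij,ij}$ shows that
$\tr(A\circ B)=2\tr A\,\tr B+4\tr(AB)$, whence
\[
 \beta_{2,d}=\tr\{(M\otimes M)\mu_4(U_0)\}+2\tr\tilde R\,\tr\tilde\Psi
  +4\tr(\tilde R\tilde\Psi)+(\tr\tilde\Psi)^2+2\tr(\tilde\Psi^2).
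\]
This is the stated value, because $(C\inv)\T C\inv=\Sigma\inv$. Finally, apply
\eqref{e:binom} with $L=U$ and $L'=-u$. The terms $r=0,1$ add up to
$(-1)^{n-1}(n-1)\mu_n(u)$, so $n=3,4$ give the moments of $U_0$. \QED

\section{Other consequences}

Two more results of AA follow at no extra cost. A change of variable gives
\[
 \Phi_m(\tau+s;\Gamma)=\int_{x+\tau>0}\varphi_m(x-s;\Gamma)\,\mathrm{d}x
 =\Phi_m(\tau;\Gamma)\,e^{-s\T\Gamma\inv s/2}\,\E{e^{s\T\Gamma\inv U}},
\]
where $\varphi_m$ and $\Phi_m$ denote the centred normal density and
distribution function. Hence the Hessian of $\log\Phi_m(\cdot\,;\Gamma)$ at
$\tau$ is $H=-\Gamma\inv(\Gamma-\Sigma_U)\Gamma\inv$, and \eqref{e:var} takes
the alternative form $\Sigma=\Omega+\omega\Delta H\Delta\T\omega$.

Moreover, $H<0$ for every $\tau$ and every $\Gamma>0$, by Lemma~\ref{l:var}. By
Bayes' rule, the SUN density is proportional to a normal density times
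$\Phi_m(\cdot\,;\Gamma-\Delta\T\bar\Omega\inv\Delta)$ evaluated at an affine
function. It is therefore log-concave.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}
\subsection{On the variance of a truncated normal variable}\label{a:var}

The proof below combines three known ideas. Passing to the sum and difference of
two copies is a device used by Brascamp and Lieb, as recounted by
Cordero-Erausquin and Eskenazis (2025, Appendix); Mulgund (2026) also uses it to
turn an orthant into a box. Writing a function as a divergence and integrating
by parts is the $L^2$ method of H\"ormander; see Nguyen (2013). That method
usually requires the solution of an elliptic equation. We use instead an
explicit triangular field, an infinitesimal form of the map of Knothe (1957).

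\begin{lemma}\label{l:var}
Let $W\sim\N_m(0,\Gamma)$, for any $\Gamma>0$, and let
$U\stackrel{d}{=}(W\mid W+\tau>0)$ with $\tau\in\mathbb{R}^m$. Then
$\var{U}<\Gamma$.
\end{lemma}

\noindent\emph{Proof.}
Fix $a\ne0$, and put $f(x)=a\T x$ and $Q=\Gamma\inv$.

\smallskip\noindent\emph{Reduction to a box.}
Let $W'$ be an independent copy of $W$. Then $S=(W+W')/\sqrt2$ and
$D=(W-W')/\sqrt2$ are independent $\N_m(0,\Gamma)$ variables, and
\[
 \mathcal{A}=\{W+\tau>0,\ W'+\tau>0\}
 =\{|D_i|<S_i+\sqrt2\,\tau_i\ \text{for all } i\}.
\]
Given $\mathcal{A}$, the variables $W$ and $W'$ are independent copies of $U$,
so $\var{f(U)}=\E{f(D)^2\mid\mathcal{A}}$. On conditioning also on $S$, we see
that it suffices to prove
\begin{equation}\label{e:goal}
 \E{f^2}<a\T\Gamma a
\end{equation}
under the density $p(x)\propto e^{-x\T Qx/2}$ on an arbitrary box
$\prod_i[-c_i,c_i]$ with $0<c_i<\infty$. From now on, expectations refer to $p$,
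and all functions are smooth on the closed box.

Call a vector field $v$ \emph{tangent} if each $v_i$ vanishes on the faces
$x_i=\pm c_i$, and put
\[
 \delta v=-p\inv\dv(pv)=x\T Qv-\dv v .
\]
For a tangent field, $\E{\delta v}=0$ by the fundamental theorem of calculus.

\smallskip\noindent\emph{A triangular solution of $\delta v=f$.}
Let $[g]_i$ denote the integral of $g$ over the coordinates $x_{i+1},\dots,x_m$
of the box, with $[g]_m=g$. Start from $r_0=fp$, which is odd, so that
$[r_0]_0=0$. Given $r_{i-1}$ with $[r_{i-1}]_{i-1}=0$, define
\[
 v_i(x_1,\dots,x_i)=-\frac{1}{[p]_i}\int_{-c_i}^{x_i}
   [r_{i-1}]_i(x_1,\dots,x_{i-1},t)\,\mathrm{d}t,\qquad
 r_i=r_{i-1}+\partial_i(pv_i).
\]
Then $v_i=0$ at $x_i=\pm c_i$, and
$[r_i]_i=[r_{i-1}]_i+\partial_i([p]_iv_i)=0$, so the recursion continues. It
ends with $0=r_m=fp+\dv(pv)$. Thus $v$ is tangent and $\delta v=f$. Its Jacobian
matrix $J=(\partial_jv_i)$ is triangular, so
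$\tr(J^2)=\sum_i(\partial_iv_i)^2\ge0$.

\smallskip\noindent\emph{A sum of squares.}
The field $fv$ is tangent. So is $Jv$, because on a face $x_i=\pm c_i$ we have
$v_i=0$ and $\partial_jv_i=0$ for $j\ne i$. The product rule gives
$\dv(Jv)=v\T\nabla\dv v+\tr(J^2)$, and
\[
 f^2=a\T v+\delta(fv),\qquad
 a\T v=v\T\nabla(\delta v)=v\T Qv+\tr(J^2)+\delta(Jv).
\]
Taking expectations, $\E{f^2}=\E{a\T v}=\E{v\T Qv+\tr(J^2)}$. Consequently
\[
 a\T\Gamma a-\E{f^2}=\E{(v-\Gamma a)\T Q(v-\Gamma a)}+\E{\tr(J^2)}.
\]
Both integrands are non-negative. The first is positive near a vertex of the
box, since $v=0$ at the vertex. This proves \eqref{e:goal}. \QED

\subsection{On the two corrections}\label{a:corr}

Proposition~1 of AA asserts $\Omega>\Sigma$ without conditions. By
\eqref{e:var}, the difference has rank at most $m$, so the assertion fails
whenever $m<d$. Their proof of $\Gamma>\Sigma_U$ invokes their Proposition~A.2,
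according to which conditioning on any Borel set cannot increase the variance.
But for $W\sim\N(0,1)$, the variance of $W$ given $|W|>1$ exceeds~1.

In the expression of $\mu_4(U_0)$, AA have $N_m\mu_3(U)(u\T\otimes I_m)$ where
\eqref{e:13} gives $\mu_3(U)(u\T\otimes I_m)N_m$. Take $m=2$, $\Gamma=I_2$ and
$\tau=0$, so that $U$ has independent half-normal components. The entry
$(11,12)$ of $\mu_4(U_0)$ is then $0$, in agreement with
Proposition~\ref{p:mardia}, while their expression gives $2/\pi$. All other
formulae in our two propositions coincide with theirs, with $U_0$ read as
$U-\E{U}$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano-Valle, R.~B. and Azzalini, A. (2006). On the unification of families of
skew-normal distributions. \emph{Scand. J. Statist.} 33, 561--574.

Arellano-Valle, R.~B. and Azzalini, A. (2020). Some properties of the unified
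skew-normal distribution. arXiv preprint, November 2020. Journal version:
\emph{Statist. Papers} 63 (2022), 461--487.

Azzalini, A., Browne, R.~P., Genton, M.~G. and McNicholas, P.~D. (2016). On
nomenclature for, and the relative merits of, two formulations of skew
distributions. \emph{Statist. Probab. Lett.} 110, 201--206.

Azzalini, A. and Capitanio, A. (1999). Statistical applications of the
multivariate skew normal distribution. \emph{J. Roy. Statist. Soc. B} 61,
579--602.

Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave
functions, and with an application to the diffusion equation. \emph{J. Funct.
Anal.} 22, 366--389.

Cordero-Erausquin, D. and Eskenazis, A. (2025). Concavity principles for
weighted marginals. arXiv:2506.16941.

Durante, D. (2019). Conjugate Bayes for probit regression via unified
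skew-normal distributions. \emph{Biometrika} 106, 765--779.

Isserlis, L. (1918). On a formula for the product-moment coefficient of any
order of a normal frequency distribution in any number of variables.
\emph{Biometrika} 12, 134--139.

Jammalamadaka, S.~R., Taufer, E. and Terdik, G.~H. (2021). On multivariate
skewness and kurtosis. \emph{Sankhy\=a A} 83, 607--644.

Javed, F. (2026). The kurtosis of normal variance-mean mixtures.
arXiv:2606.22951.

Kan, R. and Robotti, C. (2017). On moments of folded and truncated multivariate
normal distributions. \emph{J. Comput. Graph. Statist.} 26, 930--934.

Kanter, M. and Proppe, H. (1977). Reduction of variance for Gaussian densities
via restriction to convex sets. \emph{J. Multivariate Anal.} 7, 74--81.

Knothe, H. (1957). Contributions to the theory of convex bodies. \emph{Michigan
Math. J.} 4, 39--52.

Mardia, K.~V. (1970). Measures of multivariate skewness and kurtosis with
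applications. \emph{Biometrika} 57, 519--530.

McCullagh, P. (1987). \emph{Tensor Methods in Statistics}. Chapman and Hall,
London.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of
the weak simplex conjecture. arXiv:2607.14087.

Nguyen, V.~H. (2013). Dimensional variance inequalities of Brascamp--Lieb type
and a local approach to dimensional Pr\'ekopa's theorem. arXiv:1302.4589.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta
Sci. Math. (Szeged)} 34, 335--343.

Wang, K., Karling, M.~J., Arellano-Valle, R.~B. and Genton, M.~G. (2023).
Multivariate unified skew-$t$ distributions and their properties.
arXiv:2311.18294.

\endgroup
\end{document}
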